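# Near-Optimal Oracle Complexity for Convex Minimization with Compressible Solutions by Multiscale Entropy Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of the LP relaxation of a Markov Random Field (MRF) is a non-smooth function whose subgradients have entries bounded by one. On such functions, weighted Mirror Descent guarantees an error of order $\|u\|_1/\sqrt K$ after $K$ oracle calls, where $u$ is the displacement from the starting point to an optimum. Its weights require knowledge of every $|u_i|$. We give a deterministic method that knows nothing about $u$. Up to logarithmic factors and a chosen tolerance, its first $K$ errors sum to at most $\sum_i\sqrt{\min(i,K)}\,u_{(i)}$, where $u_{(i)}$ is the $i$-th largest magnitude in $u$. If $u$ has $s$ nonzero entries, the rate is therefore $\tilde O(\sqrt s\,\|u\|_1/K)$. For every profile of magnitudes, the bound on the sum is optimal up to logarithms, even among deterministic methods that are given the profile. When $u_{(i)}\le i^{-1/p}$ with $0<p<1$ and the dimension is at least $32K$, the optimal deterministic rate is $K^{-\min(1/p-1/2,\,1)}$ up to logarithms. For $\ell_1$-smooth objectives it is $K^{-\min(2/p,\,3)}$. All bounds count oracle calls; the computation between calls is not polynomial.

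## 1 Introduction

Dual decomposition [2] splits an MRF into slaves that are easy to solve, and a master problem moves unary costs between them. Each iteration solves every slave once and yields one subgradient. Luong, Parpas, Rueckert and Rustem [1,3] solve the master problem by Mirror Descent [4,5], with one weight for each unary term. Their bound for the Euclidean stage is proportional to the total size of the optimal correction $\lambda^*$, divided by $\sqrt K$. The weights behind this bound depend on the magnitudes $|\lambda_i^*|$, which are unknown and range over an unbounded set. The authors estimate them heuristically, and they ask whether entropy projection can be performed on the unbounded set. They also observe that only the nodes at which the slaves disagree are updated.

These observations suggest a question about convex minimization in general. Suppose that a few variables must move far and the rest hardly at all, but nobody knows which ones. How many subgradients are needed?

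The usual guarantees do not improve in this situation. Entropic Mirror Descent has error $O(\|u\|_1\sqrt{\ln n/K})$ in dimension $n$. Parameter-free methods [6,7] attain this on unbounded domains up to logarithms. For $\ell_1$-smooth objectives, acceleration gives $\tilde O(\|u\|_1^2/K^2)$ [8]. These exponents stay the same when $u$ has a single nonzero entry. Cutting-plane guarantees become useful only after about $n$ calls. Sparsity has been exploited under further assumptions, such as strong convexity [9] or submodularity [10].

The closest work is that of Bullins, Guzmán, Martínez-Rubio and Molina [11]; see also [12,13]. They obtain faster rates when a convex feasible set is small relative to the norm in which the objective is Lipschitz. One example is the rate $\tilde O(1/K)$ for Euclidean-Lipschitz functions on the $\ell_1$-ball. For subgradients in $[-1,1]^n$ this gives $\tilde O(\sqrt n\,\|u\|_1/K)$, which helps only when $K>n$. A convex feasible set cannot express our assumption, because the convex hull of the sparse vectors in an $\ell_1$-ball is the whole ball.

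We work instead with probability distributions over candidate solutions. Each candidate is randomly rounded at every scale of accuracy, and the distance function is a weighted sum of entropies, one for each scale. The results are as follows.

- For convex functions with subgradients in $[-1,1]^n$, on any closed convex domain, one deterministic method adapts to the magnitudes of every comparator at once (Theorem 1). Up to logarithms, its bound is never worse than $\|u\|_1/\sqrt K$, and it decays as $1/K$ when $u$ is sparse.
- For unconstrained $\ell_1$-smooth functions with a known bound on the initial error, a sparse solution gives the rate $\tilde O(1/K^3)$ (Theorem 2).
- Lower bounds for deterministic methods show that Theorem 1 is optimal up to logarithms for the sum of errors, for every profile of magnitudes (Theorem 3). For power-law profiles in high dimension they determine both exponents of the final error, with a transition at $p=2/3$ (Corollary 2).

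Several ingredients come from earlier work. Evaluating a comparator by the maximum of the affine losses is the idea of [11]. The rounding is Maurey's empirical method [14]. Multiscale entropies appear in online algorithms [15] and in chaining bounds [16]. Discarding inconsistent candidates is the principle of the halving algorithm [17]. Other tools are credited where they are used.

## 2 Background

Let the MRF be covered by slaves $t\in T$, and fix any initial split $\theta=\sum_t\theta^t$ of its costs. Let $X^t$ be the set of indicator vectors of the labellings of slave $t$. The master problem is

$$\max_{\lambda\in\Lambda}F(\lambda),\qquad F(\lambda)=\sum_{t\in T}\min_{x^t\in X^t}\langle\theta^t+\lambda^t,x^t\rangle,\qquad \Lambda=\Big\{\lambda:\sum_t\lambda^t=0\Big\},\tag{1}$$

where $\lambda$ acts on the unary terms. The unary indicators of the slave solutions form a supergradient of $F$ with entries in $\{0,1\}$. Hence minimizing $-F$ belongs to the first of the following two classes.

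**Lipschitz Problems:** A closed convex set $X\subseteq\mathbb R^n$ containing the starting point $0$ is given, and $f:X\to\mathbb R$ is convex. At $x\in X$, the oracle returns $f(x)$ and a subgradient $g\in[-1,1]^n$. In particular $|f(x)-f(y)|\le\|x-y\|_1$. Unequal bounds $|g_i|\le L_i$ reduce to this case by rescaling the coordinates.

**Smooth Problems:** Here $f:\mathbb R^n\to\mathbb R$ is convex and satisfies $\|\nabla f(x)-\nabla f(y)\|_\infty\le\|x-y\|_1$. The oracle returns the value and the gradient.

**Size of a Solution:** Write $u_{(1)}\ge u_{(2)}\ge\cdots$ for the sorted magnitudes of the entries of $u$. Define

$$W_K(u)=\sum_i\sqrt{\min(i,K)}\;u_{(i)},\qquad W(u)=\sum_i\sqrt i\;u_{(i)}.\tag{2}$$

Listing the magnitudes in any other order can only increase these sums. If $u$ has at most $s$ nonzero entries, then

$$\|u\|_1\le W_K(u)\le\sqrt{\min(s,K)}\,\|u\|_1.\tag{3}$$

We also use the scaled tails

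$$\epsilon_0(u)=\|u\|_1,\qquad \epsilon_m(u)=\frac1{\sqrt m}\sum_{i>m}u_{(i)}\quad(m\ge1).$$

The definitions and the inequality $1+\sum_{m=1}^{i-1}m^{-1/2}\le2\sqrt i$ give

$$\sum_{m\ge0}\epsilon_m(u)\le2W(u),\qquad \epsilon_K(u)\le W_K(u)/K.\tag{4}$$

Throughout, $C$ is an absolute constant that may change from line to line. An affine function is *admissible* if all entries of its gradient lie in $[-1,1]$. The standard basis vectors are $e_i$, and $\mathrm{KL}$ is relative entropy.

## 3 Multiscale Entropy Projection

Fix $n$ and $K$. Put $d=n+1$, $R=6e^K+n+1$ and $J=\lceil\log_2R\rceil$. A *candidate* is a point of the finite set

$$S_0=\{y=(u,v)\in\mathbb Z^n\times\mathbb Z:\ \|y\|_1\le R\}.$$

It represents the guess that the objective at $u$ is at most $v$. The unit of length will be chosen in Section 4, where we also show that the finite radius costs nothing.

**Rounding:** For an integer vector $y$ and an integer $m\ge0$, we define a random integer vector $Y_m(y)$. Set $Y_0(y)=0$. For $m\ge1$, let $H$ index the $m$ largest magnitudes of $y$, with ties broken by index. If $m$ exceeds the dimension, $H$ contains all indices. Let $y_H$ be the restriction of $y$ to $H$, and put $\tau=\|y-y_H\|_1$.

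If $\tau\le m$, set $Y_m(y)=y$. Otherwise put $q=\lceil\tau/m\rceil\le2\tau/m$ and

$$Y_m(y)=y_H+\xi_1+\dots+\xi_m.$$

The $\xi_r$ are independent. Each equals $q\,\mathrm{sign}(y_i)e_i$ with probability $|y_i|/(qm)$ for $i\notin H$, and equals $0$ with the remaining probability.

**Lemma 1.** *The vector $Y=Y_m(y)$ has at most $2m$ nonzero entries, and $\|Y\|_1\le2\|y\|_1$. For $m\ge1$, the vector $Y-y_H$ has at most $m$ nonzero entries and $\ell_1$-norm at most $2\tau$. If $\sigma>0$, $\epsilon_m(y)\le\sigma$, $\beta>1$ and $\|g\|_\infty\le1$, then*

$$\Pr\big[\langle g,Y-y\rangle\ge\beta\sigma\big]\le e^{-\beta^2/8}.\tag{5}$$

*Proof.* The size bounds follow from $qm\le2\tau$ and from the fact that an integer vector of $\ell_1$-norm at most $m$ has at most $m$ nonzero entries. If $m=0$ or $Y=y$, the probability in (5) is zero. Otherwise $\mathbb EY=y$, and each $\langle g,\xi_r\rangle$ lies in $[-q,q]$. Hoeffding's inequality gives the bound $\exp(-\beta^2\sigma^2/(2mq^2))$. Finally, $mq^2\le4\tau^2/m\le4\sigma^2$. □

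For each scale $j=0,\dots,J$, let $m_j(y)$ be the least $m\ge0$ with $\epsilon_m(y)\le2^j$. For a distribution $\nu$ on $S_0$, let $P_j\nu$ be the law of $Y_{m_j(y)}(y)$ when $y$ is drawn from $\nu$. The map $\nu\mapsto P_j\nu$ is linear. The algorithm uses these laws and draws no random samples.

**Distance Function:** For $j\ge0$, define a weight and a reference measure on $\mathbb Z^d$ by

$$\alpha_j=2^{j+2}\sqrt{j+1},\qquad Q_j(Y)=\prod_{i:\,Y_i\ne0}\frac1{4^{j+1}\,d\,Y_i^2}.$$

The distance-generating function and its Bregman distance are

$$\psi(\nu)=8\sum_{j=0}^J\alpha_j\sum_Y(P_j\nu)(Y)\ln\frac{(P_j\nu)(Y)}{Q_j(Y)},\qquad D(\nu',\nu)=8\sum_{j=0}^J\alpha_j\,\mathrm{KL}(P_j\nu'\,\|\,P_j\nu).\tag{6}$$

We write $[y]$ for the point mass at $y$.

**Lemma 2.** *For every distribution $\nu$ on $S_0$ and every $y\in S_0$,*

$$\psi(\nu)\ge-128,\qquad \psi([y])\le C\,W(y)\,\ln^{3/2}\!\big(d(2+\|y\|_1)\big).$$

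*Proof.* The total mass of $Q_j$ is $\big(1+\frac{\pi^2/3}{4^{j+1}d}\big)^d\le\exp(4^{-j})$. By Jensen's inequality, the inner sum in the definition of $\psi$ is at least $-4^{-j}$. Hence

$$\psi(\nu)\ge-32\sum_{j\ge0}2^{-j}\sqrt{j+1}\ge-128.$$

For $\nu=[y]$, the inner sum is at most $\mathbb E[-\ln Q_j(Y)]$, where $Y=Y_{m_j(y)}(y)$. This expectation is zero if $2^j\ge\|y\|_1$. For the other scales, Lemma 1 bounds it by $2m_j(y)\ln(16d\|y\|_1^4)$, and $j+1\le\log_2(2\|y\|_1)$. Moreover, $m<m_j(y)$ implies $2^j<\epsilon_m(y)$. Therefore (4) gives

$$\sum_j2^jm_j(y)\le\sum_{m\ge0}\ \sum_{j:\,2^j<\epsilon_m(y)}2^j\le2\sum_{m\ge0}\epsilon_m(y)\le4W(y).$$

Combining these estimates proves the second bound. □

The usual analysis of Mirror Descent relies on strong convexity, so correcting a violation of size $\varepsilon$ gains a distance of order $\varepsilon^2$. The next lemma gains a distance of order $\varepsilon$. This is the source of the faster rate.

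**Lemma 3.** *Let $\ell$ be admissible on $\mathbb R^d$. Let $\nu,\nu'$ be distributions on $S_0$, with $\ell\le0$ on the support of $\nu'$. Then*

$$\mathbb E_\nu\,\ell\le D(\nu',\nu)+24.$$

*Proof.* Put $A_j=\{Y:\ell(Y)\ge\alpha_j\}$ and $\eta_j=e^{-2(j+1)}$. Apply (5) with $\sigma=2^j$ and $\beta=4\sqrt{j+1}$, once to the gradient of $\ell$ and once to its negative. This gives

$$(P_j\nu')(A_j)\le\eta_j,\qquad (P_j\nu)(A_j)\ge(1-\eta_j)\,\nu(\ell\ge2\alpha_j).$$

Next use the inequality $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}h-\ln\mathbb E_Pe^h$ with $h=-\mathbf 1_{A_j}$. Since $(1-e^{-1})(1-e^{-2})>1/2$,

$$\mathrm{KL}(P_j\nu'\|P_j\nu)\ge(1-e^{-1})(P_j\nu)(A_j)-\eta_j\ge\tfrac12\,\nu(\ell\ge2\alpha_j)-\eta_j.\tag{7}$$

The function $\ell$ is nonpositive somewhere on $S_0$, so $\ell\le2R\le2\alpha_{J+1}$ on all of $S_0$. Also $\alpha_{j+1}\le3\alpha_j$. Thus, pointwise on $S_0$,

$$\ell\le2\alpha_0+\sum_{j=0}^J2(\alpha_{j+1}-\alpha_j)\mathbf 1[\ell\ge2\alpha_j]\le8+4\sum_{j=0}^J\alpha_j\mathbf 1[\ell\ge2\alpha_j].$$

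Take expectations under $\nu$, insert (7), and use $\sum_j\alpha_j\eta_j\le2$. □

**Solution Updates:** In round $k=1,\dots,K$, compute

$$\nu^k\in\arg\min\big\{\psi(\nu)+k\,\mathbb E_\nu v:\ \nu\text{ a distribution on }S_{k-1}\big\},\qquad (z^k,v^k)=\mathbb E_{\nu^k}(u,v).\tag{8}$$

Ties are broken by a fixed rule. Announce $z^k$, receive an admissible function $a_k$ on $\mathbb R^n$, and set

$$S_k=\{(u,v)\in S_{k-1}:\ a_k(u)\le v\}.\tag{9}$$

If $S_{k-1}$ is empty, announce $z^k=0$. Otherwise (8) is a finite-dimensional convex problem and its minimum is attained.

## 4 Convergence Analysis

### 4.1 Upper Bounds

Choose a tolerance $\delta>0$. Run (8)–(9) with both $u$ and $v$ measured in units of $\delta/(nK)$. This change of units preserves admissibility. Put

$$\Gamma(u)=\ln\!\big(nK(2+\|u\|_1/\delta)\big),\qquad B_K(u)=C\,\Gamma(u)^{3/2}\big(W_K(u)+\delta\big),\tag{10}$$

with $C$ sufficiently large.

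**Lemma 4.** *Let $a_1,\dots,a_K$ be admissible functions, possibly chosen in response to the announced points. Suppose that $u\in\mathbb R^n$ and $v\in\mathbb R$ satisfy $|v|\le\|u\|_1$ and $a_k(u)\le v$ for all $k$. Then*

$$\sum_{k=1}^K\big(a_k(z^k)-v\big)\le B_K(u).$$

*Proof.* We work in the rescaled units and put $\Gamma'=\ln(nK(2+\|u\|_1))$. This is at most twice the original $\Gamma(u)$. It therefore suffices to bound the sum by $C\Gamma'^{3/2}(W_K(u)+nK)$.

*Step 1: large comparators.* Suppose $\|u\|_1>e^K$, so that $\Gamma'\ge K$. Each term of the sum is at most

$$a_k(z^k)-a_k(u)\le R+\|u\|_1\le7\|u\|_1+n+1,$$

and the bound follows from (3). From now on assume $\|u\|_1\le e^K$.

*Step 2: a candidate that survives.* Fix the realized functions $a_1,\dots,a_K$. Round every entry of $u$ towards zero to obtain an integer vector $u^\circ$. Then $a_k(u^\circ)\le v+n$, and $\epsilon_K(u^\circ)\le W_K(u)/K$ by (4). Put

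$$r=\sqrt{8\ln(2K)}\;W_K(u)/K\le3\|u\|_1.$$

By (5) and a union bound, some realization $u'$ of $Y_K(u^\circ)$ satisfies $a_k(u')\le v+n+r$ for all $k$. If $u=0$, take $u'=0$.

Let $v'=\lceil v+n+r\rceil$ and $y'=(u',v')$. Then $|v'|\le4\|u\|_1+n+1$ and $\|y'\|_1\le6\|u\|_1+n+1\le R$. Hence $y'\in S_K$, and all the sets $S_k$ are nonempty.

To bound $W(u')$, list the retained largest entries first and the remaining nonzero entries next. Lemma 1 gives

$$W(u')\le\sum_{i\le K}\sqrt i\,u_{(i)}+2\sqrt{2K}\sum_{i>K}u_{(i)}\le3W_K(u).$$

Placing $v'$ in front of this list yields $W(y')\le|v'|+\sqrt2\,W(u')$. Consequently

$$W(y')\le9W_K(u)+n+1,\qquad K(v'-v)\le\sqrt{8\ln(2K)}\,W_K(u)+K(n+1).\tag{11}$$

*Step 3: one projection.* Put $\nu^{K+1}=[y']$ and $v^{K+1}=v'$. For every $k\le K$, the distribution $\nu^{k+1}$ is supported on $S_k\subseteq S_{k-1}$. The objective of (8) therefore has a nonnegative right derivative at $\nu^k$ in the direction $\nu^{k+1}-\nu^k$.

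If some $P_j\nu^{k+1}$ charged a point outside the support of $P_j\nu^k$, this derivative would be $-\infty$. So this does not happen, and the derivative of $\psi$ equals $\psi(\nu^{k+1})-\psi(\nu^k)-D(\nu^{k+1},\nu^k)$. Hence

$$\psi(\nu^{k+1})+kv^{k+1}\ge\psi(\nu^k)+kv^k+D(\nu^{k+1},\nu^k).$$

Apply Lemma 3 to the admissible function $(u,v)\mapsto a_k(u)-v$. It gives $D(\nu^{k+1},\nu^k)\ge a_k(z^k)-v^k-24$. With $U_k=\psi(\nu^k)+(k-1)v^k$, we obtain

$$U_{k+1}\ge U_k+a_k(z^k)-24.$$

*Step 4: summation.* Since $U_1\ge-128$ and $U_{K+1}=\psi([y'])+Kv'$,

$$\sum_{k=1}^K\big(a_k(z^k)-v\big)\le\psi([y'])+K(v'-v)+24K+128.$$

Lemma 2 and (11) complete the proof. □

**Theorem 1.** *For every $K\ge1$ and $\delta>0$, there is a deterministic method for Lipschitz problems that queries $0$ and then points $x^1,\dots,x^K\in X$ such that, for all $u\in X$ simultaneously,*

$$\sum_{k=1}^K\big(f(x^k)-f(u)\big)\le C\,\Gamma(u)^{3/2}\Big(\sum_i\sqrt{\min(i,K)}\;u_{(i)}+\delta\Big).\tag{12}$$

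*The error of the best query relative to $u$ is at most the right side divided by $K$. The same holds for the average of $x^1,\dots,x^K$.*

*Proof.* We remove the constraint as in [7]. Given $z^k$, let $x^k$ be a nearest point of $X$ in the $\ell_1$-norm. The optimality condition supplies $h^k\in[-1,1]^n$ with

$$\langle h^k,z^k-x^k\rangle=\|z^k-x^k\|_1,\qquad \langle h^k,x-x^k\rangle\le0\quad(x\in X).$$

Query $x^k$, obtain the subgradient $g^k$, and pass to (9) the admissible function

$$a_k(x)=\tfrac12\big[f(x^k)-f(0)+\langle g^k+h^k,x-x^k\rangle\big].$$

Then $a_k(z^k)\ge\frac12(f(x^k)-f(0))$. For $u\in X$ and $v=\frac12(f(u)-f(0))$, we have $a_k(u)\le v$ and $|v|\le\|u\|_1$. Lemma 4 gives (12). The remaining statements follow by averaging and convexity. □

Smoothing is the main alternative to subgradient methods for (1). We next show that smooth problems benefit in the same way, by coupling Lemma 4 with gradient steps as in [8,18].

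**Theorem 2.** *Consider a smooth problem with a known bound $G\ge f(0)-\inf f$. For all $K\ge4$, $M\ge1$ and $\delta>0$, a deterministic method using at most $2KM+1$ queries returns a queried point $y$ such that*

$$f(y)-f(u)\le\max\Big\{2^{-M}G,\ \frac{32\,B_K(u)^2}{K^3}\Big\}\qquad\text{for all }u\in\mathbb R^n.$$

*Proof.* Start from $y=0$ and put $\zeta=4/K$. A *phase* with parameter $\gamma>0$ runs (8)–(9) afresh for $K$ rounds. In round $k$, query $x=(1-\zeta)y+\zeta z^k$ and let $g=\nabla f(x)$. If $g=0$, return $x$. Otherwise there are two cases.

- If $f(x)-\frac12\|g\|_\infty^2\le f(y)-\zeta\gamma$, choose $i$ maximizing $|g_i|$. Replace $y$ by $x-g_ie_i$, query it, and use $a_k\equiv0$. By smoothness, $f(y)$ drops by at least $\zeta\gamma$.
- Otherwise keep $y$. With $E(w)=f(x)+\langle g,w-x\rangle$, use $a_k=(E-f(y)+2\gamma)/\|g\|_\infty$.

Consider the second case. We have $f(x)=(1-\zeta)E(y)+\zeta E(z^k)$ and $E(y)\le f(y)$, so

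$$E(z^k)-f(y)\ge\frac{f(x)-f(y)}\zeta>\frac{\|g\|_\infty^2}{2\zeta}-\gamma.$$

It follows that

$$a_k(z^k)\ge\frac{\|g\|_\infty}{2\zeta}+\frac\gamma{\|g\|_\infty}\ge\sqrt{\gamma K/2}.$$

Suppose that $f(y)-f(u)$ is at most $4\gamma$ at the start of the phase and exceeds $2\gamma$ at its end. Then fewer than $2/\zeta=K/2$ rounds are of the first kind. Since $f(y)$ never increases, $a_k(u)\le0$ in every round. Lemma 4 with $v=0$ gives $(K/2)\sqrt{\gamma K/2}\le B_K(u)$.

Hence a phase reduces the bound $4\gamma$ to $2\gamma$ whenever $\gamma>8B_K(u)^2/K^3$. Run $M$ phases, with $\gamma=2^{-l-2}G$ for $l=0,\dots,M-1$. The claim follows by induction on the phase, again because $f(y)$ never increases. □

### 4.2 Lower Bounds

Here $X=\mathbb R^n$, and the *error* of a query $x$ is $f(x)-\min f$. We use the resisting oracle of [4] and a local smoothing in the spirit of [19].

A *$\gamma$-resisting rule*, for $\gamma>0$, turns any query sequence $x^1,\dots,x^K$ into admissible functions $b_0,\dots,b_K$ and a point $u$ such that:

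1. $b_k$ depends only on $x^1,\dots,x^k$;
2. $b_l(x^k)\le b_k(x^k)$ for $1\le k<l\le K$;
3. $\max_{l\le k}b_l(x^k)\ge\gamma$ for $1\le k\le K$;
4. $b_l(u)\le0$ for all $l$.

**Lemma 5.** *Fix such a rule and a deterministic method. There is a Lipschitz problem on which each of the first $K$ queries has error at least $\gamma$. There is a smooth problem on which each has error at least $\gamma^2/(120K\ln(K+2))$. In both cases, a point $u$ produced by the rule is a minimizer.*

*Proof.* For the first claim take $f=\max(0,b_0,\dots,b_K)$. The oracle returns the gradient of the first active function in this list. By properties 1 and 2, the answer at $x^k$ can be computed as soon as $x^k$ is known. So $f$ can be constructed while the method runs. Properties 3 and 4 give $f(x^k)\ge\gamma$ and $f(u)=0=\min f$.

For the second claim put $N=K+2$, $r=1+1/\ln N$, $\rho=\gamma/(8K)$ and $\kappa=\rho/(e^2\ln N)$. With $\Delta_N$ the probability simplex, define

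$$\Phi(w)=\max_{\pi\in\Delta_N}\Big\{\langle\pi,w\rangle-\frac\rho2\|\pi\|_r^2\Big\}.$$

The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in the $\ell_r$-norm for $1<r\le2$ [20], and $\|\cdot\|_1\le e\|\cdot\|_r$ on $\mathbb R^N$. Thus $\nabla\Phi$ is $\kappa^{-1}$-Lipschitz from $\ell_\infty$ to $\ell_1$. It follows that

$$f(x)=\kappa\,\Phi\big(2\rho,\ b_0(x),\ b_1(x)-2\rho,\ \dots,\ b_K(x)-2K\rho\big)$$

defines a smooth problem.

On $\Delta_N$, the partial derivatives of $\frac\rho2\|\pi\|_r^2$ lie in $[0,\rho]$. The maximizer therefore gives zero weight to any entry of $w$ that is more than $\rho$ below the largest entry. By property 2, the value and gradient at $x^k$ depend only on $b_0,\dots,b_k$. So $f$ can again be constructed while the method runs.

At $u$, all weight lies on the constant entry. Hence $\nabla f(u)=0$ and $f(u)=3\kappa\rho/2$. Finally $\Phi(w)\ge\max_iw_i-\rho/2$, so

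$$f(x^k)-f(u)\ge\kappa(\gamma-2K\rho-2\rho)\ge\frac{\kappa\gamma}2=\frac{\gamma^2}{16e^2K\ln N}.$$

Since $16e^2<120$, the claim follows. □

For a profile $w_1\ge\dots\ge w_n\ge0$, put

$$\mathrm{Box}(w)=\{u:|u_i|\le w_i\text{ for all }i\},\qquad \gamma_K(w)=\frac1{5\sqrt K}\sum_{i\ge16K}w_i.$$

**Theorem 3.** *Fix $K\ge1$, a profile $w$, and a deterministic method, which may depend on $w$.*

*(a) On some Lipschitz problem with a minimizer in $\mathrm{Box}(w)$, each of the first $K$ errors is at least $\gamma_K(w)$. On some smooth problem with such a minimizer, each is at least $\gamma_K(w)^2/(120K\ln(K+2))$.*

*(b) On some Lipschitz problem with a minimizer in $\mathrm{Box}(w)$, the first $K$ errors sum to at least $W_K(w)/(34\log_2(2K))$.*

*(c) Let $n\ge K+1$. On some Lipschitz problem minimized by a standard basis vector, each of the first $K$ errors is at least $1/(K+2)$. On some smooth problem with such a minimizer, each is at least $1/(120(K+2)^3\ln(K+2))$.*

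*Proof.* (a) Assume $\gamma=\gamma_K(w)>0$ and put $N=16K$. We first show that there are $h_1,\dots,h_N\in\{-1,1\}^K$ with

$$\frac1N\sum_{r=1}^N|\langle h_r,\pi\rangle|\ge\frac15\|\pi\|_2\qquad(\pi\in\mathbb R^K).\tag{13}$$

Draw them independently and uniformly. For a unit vector $\pi$, Khinchine's inequality [21] gives $\mathbb E|\langle h_r,\pi\rangle|\ge1/\sqrt2$. By symmetrization and contraction [22], the expected largest shortfall of the left side of (13) from its mean, over unit vectors, is at most

$$\frac2N\,\mathbb E\Big\|\sum_rh_r\Big\|_2\le2\sqrt{K/N}=\frac12.$$

Since $1/\sqrt2-1/2>1/5$, some choice satisfies (13).

Let $\chi_r(x)$ be the sum of the $x_i$ with $i\equiv r\pmod N$. The total weight of each residue class is at least

$$w_N+w_{2N}+\cdots\ \ge\ \omega:=\frac1N\sum_{i\ge N}w_i.$$

So the image of $\mathrm{Box}(w)$ under $\chi$ contains $[-\omega,\omega]^N$. The $K$ linear forms $\varphi_j(x)=\sum_r(h_r)_j\chi_r(x)$ are admissible.

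Set $b_0=0$. At query $x^k$, choose an unused index $j_k$ maximizing $|\varphi_{j_k}(x^k)|$. Set $b_k=\gamma\pm\varphi_{j_k}$, with the sign for which $b_k(x^k)\ge\gamma$. Properties 1–3 are immediate. By the minimax theorem and (13),

$$\min_{u\in\mathrm{Box}(w)}\ \max_{1\le k\le K}b_k(u)\le\gamma-\frac{\omega N}5\min_{\pi\in\Delta_K}\|\pi\|_2=\gamma-\frac{\omega N}{5\sqrt K}=0.$$

This gives property 4, and Lemma 5 applies.

(b) Errors are nonnegative. Applying (a) with any $m\le K$ in place of $K$ therefore forces a sum of at least $m\gamma_m(w)$. One of the two functions $\max(0,\|w\|_1\pm\sum_ix_i)$ forces an error of at least $\|w\|_1$ at the first query, and it is minimized at $\mp w$.

For $i\ge16$, the largest power of two $m\le\min(i/16,K)$ satisfies $\sqrt{\min(i,K)}\le6\sqrt m$. Hence

$$W_K(w)\le4\|w\|_1+30\sum_{m=1,2,4,\dots;\ m\le K}m\,\gamma_m(w).$$

The last sum has at most $\log_2(2K)$ terms. The largest of the forced values is thus at least the stated bound.

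(c) Put $b_0(x)=1-\sum_{i\le K+1}x_i$. At query $x^k$, let $b_k(x)=x_{i_k}$, where $i_k\le K+1$ is an unused index maximizing $x^k_{i_k}$. Properties 1 and 2 hold.

The $K+2$ numbers $b_0(x^k),x^k_1,\dots,x^k_{K+1}$ sum to one, and their maximum equals $\max_{l\le k}b_l(x^k)$. So property 3 holds with $\gamma=1/(K+2)$. One index $j\le K+1$ is never used, and $u=e_j$ satisfies property 4. Apply Lemma 5. □

### 4.3 Discussion

**Unknown Weights:** For $u\in\mathrm{Box}(w)$ we have $W_K(u)\le W_K(w)$. Theorem 1, which is not given $w$, therefore matches Theorem 3(b), which allows it, up to logarithms and the tolerance. For the sum of errors, estimating the magnitudes $|\lambda_i^*|$ is unnecessary.

The final error behaves differently. A single nonzero entry of known location and bounded size can be found by bisection at a geometric rate. If its location is unknown, Theorem 3(c) limits the rate to order $1/K$ whenever $K<n$.

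**Implementation:** Problem (8) has one variable for each candidate, so its size is at least exponential. The theorems establish how many oracle calls suffice, and they do not give a practical solver. The lower bounds concern the two function classes of Section 2. They do not restrict algorithms that inspect the potentials of an MRF.

## 5 Applications

**Sparse Corrections:** Apply Theorem 1 to $f=-F$ and $X=\Lambda$, and use (3).

**Corollary 1.** *Suppose that (1) has an optimal solution $\lambda^*$ with at most $s$ nonzero entries. After solving each slave $K+1$ times, and without knowing $s$, the support or the size of $\lambda^*$, the method has found points $\lambda^k\in\Lambda$ with*

$$F(\lambda^*)-\max_{k\le K}F(\lambda^k)\le C\,\Gamma(\lambda^*)^{3/2}\;\frac{\sqrt{\min(s,K)}\,\|\lambda^*\|_1+\delta}{K}.$$

The slaves are arbitrary, and only their minimizers and optimal values are used. For fixed $s$ and $\|\lambda^*\|_1$, the size of the model enters only through logarithms.

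**Power-Law Profiles:** A correction may be nonzero everywhere and still be concentrated on few variables. For such profiles we obtain the optimal exponent of the final error.

**Corollary 2.** *Fix $0<p<1$, let $n\ge32K$, and let $X=\mathbb R^n$. Consider problems that have a minimizer with $u_{(i)}\le i^{-1/p}$ for all $i$. Up to constants depending on $p$ and powers of $\ln n$, the smallest worst-case error of the best of $K$ deterministic queries is:*

| | Lipschitz problems | Smooth problems |
|---|---|---|
| $2/3\le p<1$ | $K^{-(1/p-1/2)}$ | $K^{-2/p}$ |
| $0<p\le2/3$ | $K^{-1}$ | $K^{-3}$ |

*For $p\ge2/3$, the rates are unchanged if the method is told the order of the coordinates, so that $|u_i|\le i^{-1/p}$.*

*Proof.* We have

$$W_K(u)\le\sum_{i\le K}i^{1/2-1/p}+\sqrt K\sum_{i>K}i^{-1/p}=O_p\big(K^{\max(3/2-1/p,\,0)}\ln(2K)\big).$$

For Lipschitz problems use Theorem 1 with $\delta=1$ and horizon $K-1$. For smooth problems, $f(0)-f(u)\le\frac12\|u\|_1^2=O_p(1)$ supplies $G$. Use Theorem 2 with $\delta=1$ and $M=\lceil3\log_2K\rceil$ phases of $\lfloor(K-1)/(2M)\rfloor$ rounds each. When $K$ is too small for these choices, the query $0$ suffices.

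For $w_i=i^{-1/p}$ and $n\ge32K$,

$$\gamma_K(w)\ge\frac{16K\,(32K)^{-1/p}}{5\sqrt K}.$$

Theorem 3(a) now gives the lower bounds in the first row, even with the order known. Theorem 3(c) gives those in the second row, because every standard basis vector satisfies the profile condition. □

## 6 Conclusion

Weighted entropy projection can be carried out on an unbounded domain without knowing how far each variable must move. When applied at every scale to distributions over candidates, it needs polynomially fewer oracle calls than the Mirror Descent guarantee for sparse or power-law solutions. Among deterministic methods and up to logarithms, its sum of errors on Lipschitz problems is optimal for every profile. In high dimension, its final error is optimal for power-law profiles.

Two questions remain open. For an $s$-sparse solution with $\|u\|_1\le1$ and $s\ll K\ll n$, our bounds place the optimal final error between $1/K$ and $\tilde O(\sqrt s/K)$. We also do not know whether the faster rates can be attained with polynomial work between oracle calls.
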